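# A Characterization of the Priorities That Reconcile Pareto Efficiency with Local Envy-Freeness on Undirected Acquaintance Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In school choice, a matching is locally envy-free if no student has justified envy toward an acquaintance. Takeshima et al. (2025) showed that this property is compatible with Pareto efficiency when the acquaintance graph is a tree and the schools' priorities are single-peaked on it. We determine the exact boundary for arbitrary undirected graphs and strict priorities. A Pareto efficient and locally envy-free matching exists for all student preferences and all quotas if and only if the priorities contain neither a *long cycle* nor a *reversal*. The condition can be tested in polynomial time, and under it a polynomial-time mechanism finds the matching. We also characterize, again for all quotas, when the mechanism can be made strategyproof. On complete graphs both characterizations reduce to Ergin's acyclicity for unit quotas. If the quotas are instead given in the input, deciding existence for all preferences is $\Pi_2^p$-complete, even with two schools. Finally, for unrestricted priorities and every graph of degeneracy $k$, the best bound on local envy per student that an efficient mechanism can guarantee lies between $k-\sqrt{2k}$ and $k$.

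## 1 Introduction

A school district would like its assignment to be Pareto efficient (PE) for the students and free of justified envy. In general it cannot have both [1, 17]. Ergin [10] identified the priorities for which it can. They satisfy an acyclicity condition that, with unit quotas, forces all schools to use one ranking up to swaps within fixed adjacent pairs.

Takeshima, Kimura, Kuroki, Wakasugi and Yokoo [20] proposed to count justified envy only between students who know each other. Acquaintance is given by an undirected graph, and a matching without justified envy along any edge is *locally envy-free* (LEF). They showed that PE and LEF can conflict on three students. They also showed that the two are compatible on a tree whenever all priorities are single-peaked on it. This leaves their motivating question open: exactly which graphs and priorities make PE and LEF compatible? In particular, it was not known whether trees or single-peakedness are needed.

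We answer this question. Draw an arc from a student to an acquaintance whenever some school ranks the acquaintance higher. Call the strongly connected components of this digraph *tiers*. A *reversal* consists of a student and two of her acquaintances such that one school ranks her above both and another ranks her below both. Our main result, for strict priorities, is the following.

> A PE and LEF matching exists for all student preferences and all quotas if and only if every tier induces a tree and there is no reversal (Theorem 7).

Thus trees are unavoidable wherever schools disagree, although the graph as a whole may be dense. Single-peakedness is not needed. On a path with $n\ge3$ students it is one of exactly $2^{n-2}$ maximal domains of priorities (Corollary 8).

Three further results complete the picture; see Table 1.

First, a strategyproof PE and LEF mechanism exists for all quotas if and only if every tier has at most two students (Theorem 9). This happens exactly when the priorities can be made acyclic by reordering students who do not know each other. All compatibility beyond that costs strategyproofness.

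Second, Ergin's condition can be tested in polynomial time for any given quotas, but this does not survive on general graphs. With given quotas the problem is $\Pi_2^p$-complete already for two schools (Theorem 11). Unless $\mathrm{NP}=\mathrm{coNP}$, no family of efficiently verifiable forbidden configurations characterizes that case.

Third, for unrestricted priorities, a serial dictatorship in [20] limits the local envy that each student receives (or, alternatively, feels) to the degeneracy $k$ of the graph. The accompanying lower bounds come from graphs on three students. We show that on *every* graph no PE mechanism improves on $k$ by more than $\sqrt{2k}$ (Theorem 13).

**Table 1.** Results for undirected graphs and strict priorities. Every guarantee is over all student preferences.

| Guarantee | Quotas | Answer | Theorem |
|---|---|---|---|
| PE and LEF | all, or all equal to 1 | iff tiers are trees and there is no reversal | 7 |
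| PE, LEF and strategyproof | all, or all equal to 1 | iff tiers have at most two students | 9 |
| PE and LEF | given | $\Pi_2^p$-complete to decide | 11 |
| PE and local envy at most $\ell$, all priorities | all | least $\ell$ is in $[k-\sqrt{2k},\,k]$ | 13 |

### 1.1 Related work

Besides [20], the closest results are those of Ergin [10] and Han [13], both of which count envy between all pairs. Han treats one-to-one problems with ties in priorities and characterizes the existence of stable and efficient assignments by excluding a three-agent reversal. Our reversal is his pattern restricted to a path of the graph, and we keep his term. On general graphs excluding it is not enough. Ehlers and Erdil [8] characterize the weak priorities under which every constrained efficient assignment is efficient. Cantillon, Chen and Pereyra [3] give a joint condition on priorities and preferences.

LEF specifies a set of tolerated priority violations, in the spirit of Dur, Gitmez and Yılmaz [7]. That line of work, including Kitahara and Okumura [15], mainly seeks matchings that are efficient among the partially fair ones, whereas we ask for full Pareto efficiency. Hamdan [12] tolerates violations that are small in rank, and Cho et al. [4] bound the number of students whom each student envies. With unit quotas, LEF coincides with the local stability of Arcaute and Vassilvitskii [2], as shown in [20].

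Our mechanism extends the B-LT2 mechanism of [20], which assigns single students and pairs who "attack" each other. Finalizing a closed set of agents in each round is an established idea. It appears in top trading cycles [1], in [13], and in the rule of Ekici and Yenmez [9] for markets with exchanges and vacancies.

## 2 Model

We write $[z]=\{1,\dots,z\}$.

### 2.1 Markets and priority structures

There are finite nonempty sets $I$ of students and $S$ of schools. Each school $s$ has a quota $q_s\in\mathbb Z_{\ge0}$ and a strict linear priority order $\succ_s$ on $I$. An undirected simple graph $G=(I,E)$ records who knows whom. We call $(G,\succ_S)$ a *priority structure*.

Each student $i$ has a strict preference $\succ_i$ on $S\cup\{\emptyset\}$, where $\emptyset$ means being unmatched. She *lists* the schools that she prefers to $\emptyset$. A *matching* $Y$ gives each student $i$ an element $Y_i\in S\cup\{\emptyset\}$ and gives each school $s$ to at most $q_s$ students. If $Y_i=s$, we say that $i$ *holds* $s$. Every student is eligible for every school. Our existence results also cover ineligible pairs, which can be deleted from the lists.

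### 2.2 Properties of matchings and mechanisms

A matching is *PE* if no other matching makes some student better off and none worse off. Student $j$ has *local envy* toward $i$ if $\{i,j\}\in E$, $i$ holds a school $s$, $s\succ_j Y_j$, and $j\succ_s i$. A matching is *LEF* if it has no local envy. Following [20], it is *locally EF-$\ell$* if each student has local envy toward at most $\ell$ students. It is *locally ERF-$\ell$* if each student receives local envy from at most $\ell$ students.

Given a priority structure and quotas, a *mechanism* maps preference profiles to matchings. It is *strategyproof* (SP) if no student can gain by misreporting. In a *serial dictatorship* (SD), students choose in turn their favorite option among $\emptyset$ and the schools with a free seat. Every SD outcome is PE. In a PE matching, nobody holds an unlisted school and nobody prefers a school with a free seat to her assignment.

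**Lemma 1.** *Suppose all quotas are one and some student lists a school. In every PE matching, some student holds the first school on her list.*

*Proof.* Otherwise, the first choice of each student with a nonempty list is held by another such student. Following these pointers gives a cycle, and trading along it is a Pareto improvement. ∎

**Definition 1.** A priority structure is *compatible* if a PE and LEF matching exists for every quota vector and every preference profile.

### 2.3 Tiers, long cycles and reversals

**Definition 2.** The *priority digraph* $D$ on $I$ has an arc $i\to j$ whenever $\{i,j\}\in E$ and $j\succ_s i$ for some school $s$. An edge is *contested* if it carries arcs in both directions. A *tier* is a strongly connected component of $D$. A *long cycle* of a digraph is a directed cycle on at least three distinct vertices.

**Definition 3.** Let $x$ and $y$ be distinct neighbors of $i$. The triple $(x,i,y)$ is a *peak* of $s$ if $i\succ_s x$ and $i\succ_s y$. It is a *valley* of $s$ if $x\succ_s i$ and $y\succ_s i$. It is a *reversal* if it is a peak of one school and a valley of another.

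**Lemma 2.** *$D$ has no long cycle if and only if every tier induces a tree in $G$. In that case every edge inside a tier is contested.*

*Proof.* An edge inside a tier carries an arc, and that arc lies on a directed cycle. If there is no long cycle, this cycle has length two, so the edge is contested. Any cycle of $G$ inside the tier would then give a long cycle. Tiers are connected, so they induce trees. Conversely, a long cycle lies in one tier and gives a cycle of $G$ there. ∎

**Example 1.** Let $G$ be the path $1-2-3-4$, with three schools:

$$a:\ 2\succ1\succ3\succ4,\qquad b:\ 1\succ2\succ4\succ3,\qquad c:\ 4\succ3\succ2\succ1 .$$

All edges are contested, so there is one tier, and it is a tree. The order of $b$ has a valley at student 3 and is not single-peaked. But no school has a peak at 3 or a valley at 2, so there is no reversal. Adding the edge $\{1,3\}$ would create a long cycle.

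## 3 Impossibility results

Throughout this section all quotas are one. Students whose preferences we do not specify list no school.

**Lemma 3.** *If $D$ has a long cycle or there is a reversal, then some preference profile, with at most two schools on each list, has no PE and LEF matching.*

*Proof.* First let $i_1,\dots,i_r$ be a long cycle, with indices modulo $r$. Choose schools $s_t$ with $i_{t+1}\succ_{s_t}i_t$ for every $t$.

We claim that, after possibly reversing the cycle, two of the $s_t$ can be chosen equal. This is immediate if some school $s$ satisfies $i_{t+1}\succ_s i_t$ for two values of $t$. Otherwise $s_1$ satisfies it only for $t=1$, and $s_2$ only for $t=2$. Since priorities are strict,

$$i_t\succ_{s_1}i_{t+1}\quad\text{for all }t\ne1,\qquad i_1\succ_{s_2}i_2 .$$

The reversed cycle is therefore a long cycle in which $s_1$ can be used for $r-1\ge2$ steps. This proves the claim.

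Let $i_t$ list $s_t$ first, followed by $s_{t-1}$ if $s_{t-1}\neq s_t$. Suppose $Y$ is PE and LEF. By Lemma 1, some $i_t$ holds $s_t$. Her neighbor $i_{t+1}$ lists $s_t$, outranks her there, and cannot also hold it. To avoid local envy, $i_{t+1}$ must hold a school that she prefers to $s_t$, which can only be $s_{t+1}$. By induction, $i_t$ holds $s_t$ for every $t$. This is infeasible because two of these schools coincide.

Next let $(x,i,y)$ be a peak of $a$ and a valley of $b$. Let $x$ and $y$ list $a$ and then $b$, and let $i$ list $b$ and then $a$. In an LEF matching, if $x$ or $y$ holds $a$, then $i$ must hold $b$. If $i$ holds $b$, then both $x$ and $y$ must hold $a$, which is infeasible. So nobody holds her first choice, and by Lemma 1 the matching is not PE. ∎

The next lemma is the three-student argument of [20, Theorem 6], with $\emptyset$ in place of their third school.

**Lemma 4.** *Let $x$ and $y$ be neighbors of $i$ with $x\succ_a i\succ_a y$ and $y\succ_b i\succ_b x$. Then no mechanism is SP, PE and LEF.*

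*Proof.* Let each of $x,i,y$ list exactly $a$ and $b$. We describe a profile by their first choices, in this order. In a PE and LEF matching exactly one of the three is unmatched, and there are three cases.

- If $x$ is unmatched, then $i$ holds $b$ and $y$ holds $a$. LEF requires that $i$ prefer $b$ and $y$ prefer $a$.
- If $y$ is unmatched, then $i$ holds $a$ and $x$ holds $b$. LEF requires that $i$ prefer $a$ and $x$ prefer $b$.
- If $i$ is unmatched, then $x$ holds $a$ and $y$ holds $b$. PE requires that $x$ prefer $a$ or $y$ prefer $b$.

Hence $x$ is unmatched at $(b,b,a)$, and $i$ is unmatched at $(a,a,a)$. At $(a,b,a)$, either $x$ or $i$ is unmatched. If it is $i$, then $x$ gains at $(b,b,a)$ by reporting $a$ first. If it is $x$, then $i$ gains at $(a,a,a)$ by reporting $b$ first. ∎

## 4 Mechanisms and characterizations

### 4.1 A PE and LEF mechanism for every compatible structure

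For $U\subseteq I$ and $f:U\to S$, the *attack digraph* $D_f$ on $U$ has an arc $i\to j$ whenever $\{i,j\}\in E$ and $j\succ_{f(i)}i$. It is a subgraph of $D$. Its arcs point from $i$ to the neighbors in $U$ who could object if $i$ received $f(i)$.

**Algorithm 1 (closed-component mechanism).**

1. Set $U\leftarrow I$.
2. Remove from $U$, and leave unmatched, every student who lists no school with a free seat. If $U$ is empty, stop.
3. For each $i\in U$, let $f(i)$ be her favorite school with a free seat.
4. Choose a strongly connected component $K$ of $D_f$ that no arc leaves.
5. Assign each $i\in K$ to $f(i)$, remove $K$ from $U$, and go to Step 2.

A component as in Step 4 always exists, so there are at most $|I|$ rounds. The only danger is that Step 5 overfills a school.

**Lemma 5.** *If $f$ is injective on $K$ in every round, then Algorithm 1 outputs a PE and LEF matching.*

*Proof.* In each round the members of $K$ take distinct schools, each of which has a free seat. So the output is a matching. It is the outcome of the SD that orders students by their time of removal, and hence it is PE.

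Suppose $i$ is assigned to $s$ in some round, and let $j$ be a neighbor with $j\succ_s i$. Since no arc leaves $K$, student $j$ either belongs to $K$ or was removed earlier. In both cases she received her favorite available option at a time when $s$ had a free seat. So she does not prefer $s$ to her assignment. ∎

The key observation is that the two obstructions of Section 3 are the only reasons why injectivity can fail.

**Lemma 6.** *Suppose $D$ has no long cycle and there is no reversal. For every $U\subseteq I$ and every $f:U\to S$, the map $f$ is injective on each strongly connected component of $D_f$.*

*Proof.* Let $K$ be a component. Every arc inside $K$ lies on a directed cycle of $D_f$, and this cycle has length two. Hence any two distinct students of $K$ are joined by a path $i_0,\dots,i_r$ whose edges carry arcs of $D_f$ in both directions.

Suppose $f(i_0)=f(i_r)=a$. The arcs $i_0\to i_1$ and $i_r\to i_{r-1}$ give $i_1\succ_a i_0$ and $i_{r-1}\succ_a i_r$. So the student of the path whom $a$ ranks highest is an interior student $i_t$, and $(i_{t-1},i_t,i_{t+1})$ is a peak of $a$. The arcs $i_t\to i_{t-1}$ and $i_t\to i_{t+1}$ show that the same triple is a valley of $f(i_t)$. This is a reversal, a contradiction. ∎

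**Theorem 7.** *For an undirected graph $G$ and strict priorities $\succ_S$, the following are equivalent.*

1. *$(G,\succ_S)$ is compatible.*
2. *With unit quotas, every profile with at most two schools on each list has a PE and LEF matching.*
3. *$D$ has no long cycle, and there is no reversal.*
4. *Every tier induces a tree, and there is no reversal.*

*These conditions can be tested in polynomial time. When they hold, Algorithm 1 finds a PE and LEF matching in polynomial time for all quotas and preferences.*

*Proof.* Clearly (1) implies (2). Lemma 3 shows that (2) implies (3), and Lemma 2 shows that (3) and (4) are equivalent. Lemmas 5 and 6 show that under (3) the algorithm succeeds, which gives (1). To test (4), compute the tiers, check that each induces a tree, and inspect every triple at every school. ∎

In particular, if every edge is contested, compatibility forces $G$ to be a forest.

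### 4.2 Maximal domains on trees

Call a set of priority orders a *compatible domain* on $G$ if every priority profile drawn from it, with any number of schools, is compatible. An order is *single-peaked* on a tree if its top $t$ students form a connected set for every $t$ [5].

**Corollary 8.** *On a tree, the single-peaked orders form a maximal compatible domain. On a path with $n\ge3$ students there are exactly $2^{n-2}$ maximal compatible domains. Each is obtained by forbidding, at every interior student, either peaks or valleys.*

*Proof.* On a tree there are no long cycles, so a domain is compatible exactly when it has no reversal.

An order on a tree is single-peaked if and only if it has no valley. Indeed, at a valley $(x,i,y)$, the students above $i$ form a disconnected set. Conversely, if a top set is disconnected, the lowest student on a path joining two of its components is the center of a valley. Every triple $(x,i,y)$ is a peak of a single-peaked order, namely one that ranks students by distance from $i$, nearest first. So adding any other order to the single-peaked domain creates a reversal.

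On a path, every compatible domain lies in one of the $2^{n-2}$ stated domains, and each of these is compatible. Ranking by distance from an interior student $i$ gives a peak at $i$ and no other peak or valley. The opposite order gives a valley at $i$ and no other peak or valley. So each stated domain realizes the permitted shape at every interior student. The domains are therefore distinct and maximal. ∎

These restrictions resemble Sen's value restriction [18], imposed only on paths with three students. The tree theorem of [20] is the case in which valleys are forbidden everywhere.

### 4.3 Strategyproof mechanisms

Call priorities *acyclic* if there are no distinct students $i,j,k$ and schools $a,b$ with $i\succ_a j\succ_a k\succ_b i$. This is Ergin's condition for unit quotas. We use two known facts about the student-proposing deferred acceptance mechanism (DA). It is SP and leaves no justified envy between any two students [6, 11, 17]. Under acyclic priorities it is PE for all quotas and preferences [10].

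**Theorem 9.** *For an undirected graph $G$ and strict priorities $\succ_S$, the following are equivalent.*

1. *For every quota vector there is an SP, PE and LEF mechanism.*
2. *For unit quotas there is such a mechanism.*
3. *Every tier has at most two students.*
4. *There are acyclic priorities $\succ'_S$ such that, for every school $s$, the orders $\succ'_s$ and $\succ_s$ agree on every edge of $G$.*

*Proof.* Clearly (1) implies (2).

Assume (2). By Theorem 7 and Lemma 2, every tier is a tree of contested edges, and there is no reversal. Suppose a tier has at least three students. It then contains contested edges $\{x,i\}$ and $\{i,y\}$ with $x\ne y$.

Some two schools disagree on both edges. To see this, take two schools that disagree on the first edge. If they agree on the second, take a third school that disagrees with them on the second. It also disagrees with one of them on the first.

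Since $(x,i,y)$ is not a reversal, these two schools rank the triple as in Lemma 4. This contradicts (2), so (3) holds.

Assume (3). Order the tiers so that every arc between different tiers points to the earlier one. Let $\succ'_s$ rank students by tier, earlier tiers first, and by $\succ_s$ within each tier. It agrees with $\succ_s$ on every edge. If $i\succ'_a j\succ'_a k\succ'_b i$, then all three students lie in one tier, which is impossible. So (4) holds.

Finally, under (4), DA with priorities $\succ'_S$ is SP and PE. Its outcome is LEF for $\succ_S$, since local envy depends only on comparisons along edges. This gives (1). ∎

On a complete graph, a tier induces a tree exactly when it has at most two students. There Theorems 7 and 9 both reduce to acyclicity. On other graphs they differ: Example 1 is compatible but admits no SP, PE and LEF mechanism for unit quotas.

## 5 Hardness for given quotas

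An incompatible structure may still guarantee existence for a particular quota vector. We call the following problem **Universal LEE**, after the LEE problem of [20]. Given $G$, $\succ_S$ and $q$, does every preference profile have a PE and LEF matching?

We reduce from a selection problem. An instance has a finite set $V$, disjoint nonempty index sets $C_j^0,C_j^1$ for $j\in[r]$, a subset $V_c\subseteq V$ for each index $c$, and positive integers $k,t$ in unary. For $z\in\{0,1\}^r$, put $C(z)=\bigcup_j C_j^{z_j}$. Call $z$ *good* if some $Z\subseteq C(z)$ satisfies

$$|Z|=k\qquad\text{and}\qquad\Big|\bigcup_{c\in Z}V_c\Big|\le t .$$

**Lemma 10.** *Deciding whether every $z$ is good is $\Pi_2^p$-hard.*

*Proof.* Deciding whether $\forall z\,\exists y\,\varphi(z,y)$ holds, for $\varphi$ in conjunctive normal form, is $\Pi_2^p$-complete [19, 21]. We adapt the standard reduction to Clique [14]. Add the clauses $z_j\vee\neg z_j$ for all $j$, and let $p$ be the total number of clauses.

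Let $V$ consist of the literal occurrences and one extra vertex $o$. In a graph $H_z$ on $V$, join two occurrences if they lie in different clauses and are not complementary. Join $o$ to every occurrence of a $y$-literal, and to every occurrence of a $z$-literal that is true under $z$. Then $H_z$ has a clique of size $t=p+1$ if and only if $\varphi(z,\cdot)$ is satisfiable. Such a clique exists if and only if some $k=\binom t2$ distinct edges cover at most $t$ vertices.

The sets $V_c$ are the possible edges. An edge from $o$ to an occurrence of $z_j$ is indexed in $C_j^1$, and an edge from $o$ to an occurrence of $\neg z_j$ is indexed in $C_j^0$. Every other edge is indexed once in $C_1^0$ and once in $C_1^1$. Then $C(z)$ indexes each edge of $H_z$ exactly once, which proves the lemma. ∎

**Theorem 11.** *Universal LEE is $\Pi_2^p$-complete, even with two schools.*

*Proof.* LEF can be checked in polynomial time. So can PE, by looking for a student who prefers $\emptyset$ or a free seat, and for an improving trading cycle. Hence the problem is in $\Pi_2^p$.

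**Construction.** Given an instance of the selection problem, take two schools $a$ and $b$ and set

$$\alpha=k+|V|+2,\qquad q_a=k,\qquad q_b=k(\alpha+1)+t,\qquad \beta=q_a+q_b .$$

We build most of $G$ from directed *links*. A link from $x$ to $y$ is an edge with one of three types:

- type $ab$: $y$ outranks $x$ at both schools;
- type $a$: $y$ outranks $x$ at $a$, and $x$ outranks $y$ at $b$;
- type $b$: $y$ outranks $x$ at $b$, and $x$ outranks $y$ at $a$.

For each index $c$, create a *module*, which is a path of links through new students

$$c,\ u_1,\dots,u_\alpha,\ e,\ d_1,\dots,d_\beta .$$

We call $c$ its *candidate* and $e$ its *guard*. The links $(c,u_1)$ and $(e,d_1)$ have type $a$. The link $(u_{\alpha-1},u_\alpha)$ has type $b$. All other links in the construction have type $ab$.

Add students $w_0,\dots,w_r$. For each $j\in[r]$ and $\epsilon\in\{0,1\}$, link the modules of $C_j^\epsilon$ in series to form a path from $w_{j-1}$ to $w_j$, called a *branch*. Add a link from $w_r$ to $w_0$. For each $z$, this last link and the branches of the sets $C_j^{z_j}$ form a cycle $R_z$. The only other cycles of links, ignoring directions, consist of two parallel branches.

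Finally, add the elements of $V$ as students, and join each candidate $c$ to the members of $V_c$. Both schools rank $V$ above all other students.

These comparisons extend to linear orders. Indeed, every cycle of links contains a whole branch, and every branch contains links of all three types. So neither school's comparisons ascend all the way around a cycle. The construction has polynomial size. Its contested edges are the links of types $a$ and $b$, and no two of them share an endpoint.

**If every profile has a PE and LEF matching, then every $z$ is good.** Fix $z$. The candidates and guards on $R_z$ list $a$ and then $b$; call them *$a$-students*. The other students on $R_z$ and the members of $V$ list $b$ and then $a$; call them *$b$-students*. Everyone else lists nothing.

Let $Y$ be PE and LEF. Both schools are full, because more than $q_a+q_b$ students list both. LEF gives the following rule.

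> (∗) If a student on $R_z$ holds $s$ and her outgoing link on $R_z$ has type $s$ or $ab$, then her successor holds either $s$ or the successor's own first choice.

No guard holds $a$. Otherwise (∗) would make $d_1,\dots,d_\beta$ matched as well, which exceeds the number of seats.

Suppose a candidate $c$ holds $a$. By (∗), the students $u_1,\dots,u_{\alpha-1}$ of her module are matched. Since $\alpha-1\ge q_a$, one of them holds $b$. By (∗) again, all later students up to $u_\alpha$ hold $b$, and the guard is matched. So the guard of this module holds $b$.

We claim that some $a$-student holds $b$. Since $q_b>|V|$, some student on $R_z$ holds $b$. If she is a $b$-student, follow $R_z$ from her. The outgoing link of every $b$-student has type $b$ or $ab$, so by (∗) the first $a$-student reached is matched. If that student holds $a$, she is a candidate, and her guard holds $b$. This proves the claim.

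By PE, no $b$-student holds $a$, since she could swap with an $a$-student who holds $b$. So $a$ is held by a set $Z\subseteq C(z)$ of exactly $k$ candidates. For each $c\in Z$, the students $u_1,\dots,u_\alpha,e$ of her module hold $b$. The members of $V_c$ outrank $c$, so they are matched and also hold $b$. Therefore

$$k(\alpha+1)+\Big|\bigcup_{c\in Z}V_c\Big|\le q_b ,$$

and $z$ is good.

**If every $z$ is good, then every profile has a PE and LEF matching.** Fix any profile. Let $f$ assign her first choice to each student with a nonempty list, and consider $D_f$.

*Case 1: $D_f$ has no long cycle.* Every arc inside a strongly connected component then lies on a cycle of length two. Such a cycle uses a contested edge, and its two students have different first choices. Since contested edges are disjoint, each component is a single student or such a pair.

Run Algorithm 1. While both schools have free seats, the chosen components are components of $D_f$. Once one school is full, the attack digraph is acyclic and its components are single students. So Lemma 5 applies.

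*Case 2: $D_f$ has a long cycle.* Members of $V$ have no outgoing arcs, so the cycle consists of links. It cannot traverse a link of type $ab$ backward, so it is some $R_z$, traversed forward. In particular, every candidate in $C(z)$ has first choice $a$.

Choose $Z\subseteq C(z)$ witnessing that $z$ is good. Let $W_0$ consist, for each $c\in Z$, of the members of $V_c$ and the students $c,u_1,\dots,u_{\alpha-1}$ of her module. Obtain $W$ from $W_0$ by adding $u_\alpha$ and $e$ from each of these modules. The construction gives three facts:

- $|W|\le k(\alpha+2)+t=q_a+q_b$.
- On every edge leaving $W_0$, the endpoint in $W_0$ is ranked higher by $a$.
- On every edge leaving $W$, the endpoint in $W$ is ranked higher by $b$.

Among the members of $W_0$ whose first choice is $a$, let $A$ be the $k$ whom $a$ ranks highest. There are at least $k$ such members, since they include $Z$. Run the SD that takes $A$ first, then $W\setminus A$, and then all other students in decreasing order of priority at $b$. The outcome is PE. The set $A$ fills $a$, and every member of $W\setminus A$ who lists $b$ receives it.

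Let $j$ be a neighbor of some $i\in A$ with $j\succ_a i$. Then $j\in W_0$. If her first choice is $a$, she belongs to $A$. If it is $b$, she receives $b$. Otherwise she lists nothing. In no case does she envy $i$.

Now let $i$ hold $b$, and let $j$ be a neighbor with $j\succ_b i$. If $i\in W$, then $j\in W$. If $i\notin W$, then $j$ chooses before $i$. Either way, $b$ had a free seat at $j$'s turn, so she does not envy $i$. The outcome is therefore LEF. ∎

## 6 Levels of local envy under general priorities

We now fix only the graph. Let $\rho(G)$ be the least $\ell$ such that every market on $G$, with any schools, quotas, priorities and preferences, has a PE and locally ERF-$\ell$ matching. Define $\eta(G)$ in the same way for local EF-$\ell$.

The *degeneracy* of $G$ is the largest minimum degree of a nonempty subgraph. For $N\ge1$, let $h(N)$ be the least positive integer $h$ with $h(h+1)/2\ge N$. Note that $h(k+1)\le1+\sqrt{2k}$.

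The following lemma is a weighted form of a recoloring argument of Lovász [16].

**Lemma 12.** *Let $H$ have minimum degree at least $k$, and let $h=h(k+1)$. There is a coloring $c:V(H)\to[h]$ that uses color 1 and in which every vertex $v$ has at least $k-h+c(v)$ neighbors of other colors.*

*Proof.* Choose $c$ to minimize the number of monochromatic edges plus $\sum_v c(v)$. Color 1 is used, since otherwise giving it to any vertex would lower this quantity.

Fix $v$. Let $n_j$ be its number of neighbors of color $j$, and put $\lambda=n_{c(v)}+c(v)$. We must show that $\deg v-\lambda\ge k-h$. This is clear if $\lambda\le h$. Otherwise write $\lambda=h+g$ with $g\ge1$. Minimality gives $n_j\ge\lambda-j$ for every $j$, so

$$\deg v\ \ge\ \sum_{j=1}^h(\lambda-j)\ =\ \frac{h(h+1)}2+h(g-1)\ \ge\ k+g .\qquad∎$$

**Theorem 13.** *If $G$ has degeneracy $k$, then both $\rho(G)$ and $\eta(G)$ lie between $k+1-h(k+1)$ and $k$. In particular, both are at least $k-\sqrt{2k}$. For $\rho$ and every $k\ge1$, the complete graph $K_{k+1}$ attains the lower bound, and the complete bipartite graph $K_{k,k+1}$ attains the upper bound.*

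*Proof.* The upper bounds are from [20]. Order the students so that each has at most $k$ later neighbors. SD in this order is locally ERF-$k$, and SD in the reverse order is locally EF-$k$.

For the lower bounds, take a subgraph $H$ of minimum degree $k$ and color it by Lemma 12. Create schools $s_1,\dots,s_h$, where $s_j$ ranks the students of color $j$ below all others. A student of color $j$ lists $s_j$ first and then all other schools in increasing order of index. Students outside $H$ list nothing.

*Lower bound on $\rho$.* Let all quotas be one, and take a PE matching. By Lemma 1, some student holds her first choice. Choose such a student $v$ whose color $j$ is largest. A neighbor in $H$ of another color has local envy toward $v$ unless she holds a school that she prefers to $s_j$. By the choice of $v$, that school has index less than $j$, even if it is her first choice. So there are at most $j-1$ exceptions, and $v$ receives local envy from at least $(k-h+j)-(j-1)=k+1-h$ students.

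*Lower bound on $\eta$.* Let the quota of $s_j$ be the number of students of color $j$, reduced by one for $j=1$. A PE matching fills all seats and leaves exactly one student $v$ of $H$ unmatched. Let $j$ be her color.

For each matched student who misses her first choice, draw an arc from her first choice to the school that she holds. By PE there is no directed cycle. Out-degree minus in-degree is $1$ at $s_1$, is $-1$ at $s_j$, and is $0$ elsewhere; if $j=1$ it is $0$ everywhere. So the arcs form a single path from $s_1$ to $s_j$, which is empty if $j=1$.

Indices increase along this path. Indeed, if $s_p\to s_x\to s_y$ with $y<x$, the two students on these arcs would both gain by swapping. Hence at most $j-1$ matched students miss their first choice. Student $v$ has local envy toward every neighbor of another color who holds her first choice, and there are at least $k+1-h$ of them.

*Complete graphs.* Let $n=k+1$. We give a PE mechanism that is ERF-$(n-h(n))$. In each round, remove the students who list no school with a free seat. Group the remaining $n'$ students by their favorite such school, and let the group sizes be $g_1\ge g_2\ge\cdots$.

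Some $j$ satisfies $g_j+j-1\ge h(n')$. Otherwise $g_j\le h(n')-j$ for all $j$, which gives $n'\le h(n')(h(n')-1)/2$, contrary to the definition of $h$. From each of the first $j$ groups, assign to the group's school the member whom it ranks highest.

The result is an SD outcome. A student assigned in this round receives no justified envy from students removed earlier, from her own group, or from the other $j-1$ students assigned with her. So she receives it from at most $n'-h(n')$ students. This is at most $n-h(n)$, because $N-h(N)$ is nondecreasing.

*Complete bipartite graphs.* Let the sides be $A$ and $B$, with $|A|=k+1$ and $|B|=k$. Take two schools with unit quotas, where $a$ ranks $B$ above $A$ and $b$ ranks $A$ above $B$. Members of $A$ list $a$ and then $b$, and members of $B$ list $b$ and then $a$.

Consider a PE matching. If a member of $B$ holds $b$, at least $k$ members of $A$ are unmatched and have local envy toward her. Otherwise, by Lemma 1, a member of $A$ holds $a$. Then all $k$ members of $B$ are unmatched and have local envy toward her. ∎

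For the classical model, in which all $n$ students know each other, the optimal ERF level is therefore exactly $n-h(n)$.

## 7 Discussion and concluding remarks

For strict priorities on undirected graphs, we have determined when local envy-freeness removes the conflict between fairness and efficiency for all preferences and quotas. Schools may disagree only inside trees, and no triple may be both a peak and a valley. Strategyproofness shrinks these trees to single edges. For particular quotas, no comparable description exists unless the polynomial hierarchy collapses.

Several questions remain open. Lemma 5 also holds for one-way acquaintance and for priorities with ties. However, Lemma 3 reverses a cycle, which uses both the symmetry of the graph and the strictness of priorities, so our characterization does not cover those settings. Theorem 13 takes the worst case over priorities, and we do not know the best level of local ERF for a given incompatible structure. Finally, the quotas in Theorem 11 grow with the instance. The complexity of Universal LEE for quotas bounded by a constant greater than one is open.
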